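\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\tD}{\tilde{D}}
\newcommand{\tC}{\tilde{C}}

\title{A Short Regret Analysis of Gaussian Process Bandits\\
with Adaptive Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shekhar and Javidi gave three high probability guarantees for their tree based
algorithm for Gaussian Process (GP) bandits: a dimension-type and an
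information-type bound on the cumulative regret, and a bound on the simple
regret. In this paper, all three are derived from a single application of the
power mean inequality. Each query is given a weight, and the sum of the $p$-th
powers of the weights is estimated for two values of $p$. The value $p=2$ gives
the information-type bound. The second value is chosen so that every level of
the tree contributes only a polylogarithmic amount, and it gives the other two
bounds together. The proof is self-contained, uses no auxiliary nets and no
tuned cut-off depth, and slightly reduces the logarithmic factor in the
dimension-type cumulative bound.
\end{abstract}

\section{Introduction}

An agent wishes to maximize an unknown function $f:\X\to\mathbb{R}$, drawn from
a zero mean Gaussian Process with known covariance function $K$. It chooses
$n\ge2$ points one after another, and observes
\[
y_t=f(x_t)+\eta_t,\qquad t=1,\dots,n,
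\]
where the $\eta_t$ are $N(0,\sigma^2)$ variables, $\sigma>0$, independent of
each other and of $f$. It then recommends a point $x(n)$. With
$\Delta(x)=\sup_\X f-f(x)$, its \emph{cumulative regret} and \emph{simple
regret} are
\[
\Rn=\sum_{t=1}^n\Delta(x_t)\qquad\text{and}\qquad\Sn=\Delta(x(n)).
\]
Theorem~1 of \citet{SJ} bounds both quantities for an algorithm which refines a
partition of $\X$ as the observations arrive. Our purpose is to give a simpler
proof of that theorem. We refer to their paper as [SJ], and follow the
statements and numbering of its arXiv version.

\subsection{Prior work}

\citet{Srinivas} analyzed the GP-UCB algorithm by bounding the sum of the
squared regrets in terms of the maximum information gain $\gamma_n$, and then
applying the Cauchy--Schwarz inequality. Our case $p=2$ is their argument.
\citet{CV} extended it to metric spaces, controlling the discretization error
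by a union bound over the edges of a tree. Our Claim~\ref{claim:cells} is a
variant of their chaining bound, applied to the tree which the algorithm
already has.

Bounds in terms of a near-optimality dimension come from the Lipschitz
optimization literature \citep{KSU,BMSS,Munos11,VCM,Munos14}. We borrow two
observations from these works: a point is queried roughly $\Delta(x)^{-2}$
times at most, and the nodes of the tree can be counted through their
near-optimal parents. The customary way to reach the cumulative regret from
there is to split it at a certain scale and to optimize over that scale.

[SJ] brought the two approaches together, with a separate summation argument
for each of the three bounds. Related tree methods have since been analyzed for
aggregated feedback \citep{ZTO}, for several objectives \citep{Nika}, and for
functions in a reproducing kernel Hilbert space \citep{Rando,SJ22}.
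\citet{Wang} used H\"older's inequality to bound sums of powers of confidence
widths in terms of the size of a partition. We are not aware of an earlier
analysis in which the exponent is matched to the near-optimality dimension as
it is below.

\subsection{Our contributions}

\begin{itemize}
\item We prove the three bounds of [SJ], for the same algorithm and the same
class of covariance functions, by one argument. It consists of two union
bounds, one optimism inequality and the power mean inequality.

\item For the cumulative regret we need only the upper bound on the modulus $g$
of the covariance function which [SJ] assume. Their proof also makes implicit
use of a lower bound on $g$. The factor $(\log n)^{3/2}$ in their
dimension-type bound becomes at most $\log n$.

\item The proof in [SJ] uses, for all three bounds, that the variation
parameters of consecutive levels are comparable. This can be arranged for every
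covariance function in the class. We use it only for the simple regret, and
show by an example that it cannot be omitted there.
\end{itemize}

Section~\ref{sec:prelim} collects definitions and two facts about posterior
variances. Section~\ref{sec:algo} recalls the algorithm and proves the theorem.
Section~\ref{sec:disc} compares the proof with the original one. The proof does
not depend on the appendices, which match our conventions with those of [SJ]
and verify the example.

\section{Preliminaries}
\label{sec:prelim}

We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also
$b\lesssim a$. Constants may depend on the fixed data of the problem and on the
confidence parameter $u>0$. They do not depend on $n$, on the depth of a node,
or on the realization of $f$ and the noise.

\begin{definition}
A compact metric space $(\X,l)$ is \underline{well-behaved} if it carries an
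infinite $N$-ary tree, $N\ge2$, with the following properties.
\begin{enumerate}[label=\textbf{P\arabic*}]
\item The $N^h$ nodes of depth $h$ are located at distinct points of $\X$,
forming a set $\X_h$. The \emph{cell} of a node $x\in\X_h$ consists of the
points which are at least as close to $x$ as to any other element of $\X_h$.
\item The cell of a node is the union of the cells of its children.
\item For some $0<\rho<1$ and $0<v_2\le1\le v_1$, the cell of each $x\in\X_h$
lies between the balls about $x$ of radii $v_2\rho^h$ and $v_1\rho^h$.
\end{enumerate}
The \underline{metric dimension} $D_1$ is the least exponent such that $\X$ can
be covered by $\Oh(r^{-D_1})$ balls of radius $r$, for $0<r\le1$.
\end{definition}

By P1 and P3, the points of $\X_h$ are at least $v_2\rho^h$ apart. Hence
$N^h\lesssim\rho^{-hD_1}$ for all $h$, which forces
\begin{equation}\label{eq:N}
N\le\rho^{-D_1}.
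\end{equation}
As in [SJ, Proposition~1], the process $f$ is taken to be separable. Thus there
is a countable set $S\subset\X$ with $\sup_\X f=\sup_S f$ almost surely, and we
enlarge $S$ to contain all the nodes.

Given the first $t$ observations, $f(x)$ is Gaussian with mean $\mu_t(x)$ and
variance $\sigma_t^2(x)$, and this variance depends on the data only through
$x_1,\dots,x_t$. The \emph{maximum information gain} $\gamma_n$ is the supremum
of the mutual information $I(f;y_1,\dots,y_n)$ over all fixed sequences of $n$
query points. The next two facts are known; see [SJ, Proposition~3] and
\citet[Lemmas~5.3 and~5.4]{Srinivas}.

\begin{proposition}\label{prop:var}
\begin{enumerate}[label=(\roman*)]
\item If $x$ occurs at least $m\ge1$ times among $x_1,\dots,x_t$, then
$\sigma_t^2(x)\le\sigma^2/m$.
\item If $K(x,x)\le1$ for all $x$, then
$\sum_{t=1}^n\sigma_{t-1}^2(x_t)\le2(1+\sigma^2)\gamma_n$.
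\end{enumerate}
\end{proposition}

\begin{proof}
We may regard the query points as fixed. The average of $m$ observations at $x$
estimates $f(x)$ with mean squared error $\sigma^2/m$, and the posterior mean
does at least as well. This is (i). By the chain rule,
$I(f;y_1,\dots,y_n)=\frac12\sum_t\log(1+\sigma_{t-1}^2(x_t)/\sigma^2)$. Since
$\log(1+s/\sigma^2)\ge s/(1+\sigma^2)$ for $0\le s\le1$, we get (ii).
\end{proof}

\section{Algorithm for GP bandits}
\label{sec:algo}

\subsection{General approach}

We will attach to each query a weight $w(x_t)$ which bounds its own regret and,
up to a constant, the regret of the final recommendation. For every $p\ge1$,
the power mean inequality gives
\begin{equation}\label{eq:mean}
\min_{t\le n}w(x_t)\;\le\;\frac1n\sum_{t=1}^nw(x_t)\;\le\;
\Big(\frac{W_p}{n}\Big)^{1/p},
\qquad\text{where } W_p=\sum_{t=1}^nw(x_t)^p .
\end{equation}
Thus any estimate of $W_p$ controls both $\Sn$ and $\Rn/n$.

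\subsection{Tree based algorithm}

The algorithm of [SJ] has parameters $h_{\max}$, $\beta_n$ and $(V_h)_{h\ge0}$.
It keeps a set of leaves, initially just the root, whose cells cover $\X$.
After $t$ evaluations, let $U_t=\mu_t+\beta_n\sigma_t$. A leaf $x$ of depth $h$
with parent $x'$ then has the index
\[
I_t(x)=\min\{U_t(x),\,U_t(x')+V_{h-1}\}+V_h,
\]
where the second entry of the minimum is omitted for the root. The algorithm
repeatedly selects a leaf $x$ of largest index, of depth $h$ say, and does one
of the following.
\begin{itemize}
\item \emph{Refine:} if $\beta_n\sigma_t(x)\le V_h$ and $h<h_{\max}$, it
\emph{expands} $x$, replacing it by its $N$ children.\footnote{This is the rule
described and analyzed in [SJ]. The first inequality is printed reversed in
their pseudo-code.}
\item \emph{Evaluate:} otherwise, it queries $x_{t+1}=x$.
\end{itemize}
After $n$ evaluations it returns a deepest expanded node as $x(n)$, or the root
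if no node was expanded. Note that $t$ counts evaluations only. We call a node
\emph{generated} if it is a leaf at some time.

\subsection{Analysis of the algorithm}

\subsubsection{Assumptions on the covariance functions}

As in [SJ], the class $\K$ consists of the covariance functions satisfying the
following conditions.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item $\mathbb{E}[(f(x)-f(y))^2]^{1/2}\le g(l(x,y))$ for a continuous
non-decreasing $g$ with $g(0)=0$, which we take to be positive away from $0$.
\item $g(r)\le C_Kr^\alpha$ for $r\le\delta_K$, where $C_K,\delta_K>0$ and
$0<\alpha\le1$.
\end{enumerate}
Put $g_h=g(v_1\rho^h)$ and $\theta=\rho^\alpha$. By A2, there is a constant $L$
such that $g_h\le L\theta^h$ for all $h\ge0$.

\subsubsection{Details of the algorithm}

Let $A=2L/(1-\theta)^2$, and define the increasing function
\[
\psi(s)=4s\sqrt{u+1+\frac{D_1}{\alpha}\log\frac{A}{\theta s}},
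\qquad 0<s\le L .
\]
We allow any parameters satisfying the conditions below.
Appendix~\ref{app:conv} checks them for the choices made in [SJ].
\begin{enumerate}[label=\textbf{C\arabic*}]
\item $h_{\max}$ is an integer with $\theta^{2h_{\max}}\le1/n$ and
$h_{\max}\lesssim\log n$.
\item $2u+2\log(nN^{h_{\max}+1})\le\beta_n^2\lesssim\log n$.
\item $\psi(g_h)\le V_h\lesssim\psi(g_h)$ for all $h$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:V}
V_h\lesssim\theta^h\sqrt{h+1},\qquad\text{and}\qquad
V_h\lesssim V_k\ \text{ for } k\le h .
\end{equation}
The next two claims rest on the bound $Pr(|Z|>s)\le e^{-s^2/2}$ for a standard
normal $Z$ and $s\ge0$.

\begin{claim}\label{claim:post}
With probability at least $1-e^{-u}$, we have
$|f(x)-\mu_t(x)|\le\beta_n\sigma_t(x)$ for all $0\le t<n$ and all nodes $x$ of
depth at most $h_{\max}$.
\end{claim}

\begin{proof}
There are at most $nN^{h_{\max}+1}$ pairs $(t,x)$. Conditionally on the first
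$t$ observations, each fails with probability at most $e^{-\beta_n^2/2}$. Now
apply C2.
\end{proof}

\begin{claim}\label{claim:cells}
With probability at least $1-e^{-u}$, we have $|f(y)-f(x)|\le V_h$ for all $h$,
all $x\in\X_h$ and all $y\in S$ in the cell of $x$.
\end{claim}

\begin{proof}
Let $b_k=2\sqrt{u+1+k\log N}$. There are $kN^k$ pairs formed by a node of depth
$k$ and one of its ancestors, and $\sum_{k\ge1}kN^ke^{-b_k^2/2}\le e^{-u}$. So,
by A1 and P3, with probability at least $1-e^{-u}$,
\[
|f(z)-f(x)|\le g_hb_k\qquad
\text{whenever $x\in\X_h$ is an ancestor of $z\in\X_k$.}
\]
For each of the countably many pairs $(x,y)$ in the claim, fix a descending
path $x=z_h,z_{h+1},\dots$ of nodes whose cells contain $y$. Since
$\mathbb{E}\sum_k|f(z_k)-f(y)|\le\sum_kg_k<\infty$, we have $f(z_k)\to f(y)$
almost surely. Given $k>h$, go from $x$ directly to $z_k$ and then follow the
path. As $b_{k+j+1}\le(j+2)b_k$,
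\[
|f(y)-f(x)|\le g_hb_k+\sum_{j\ge0}L\theta^{k+j}\,b_{k+j+1}
\le(g_h+A\theta^k)\,b_k .
\]
Take the least $k$ with $A\theta^k\le g_h$; it exceeds $h$ because $A>L$. Then
$\theta^{-k}<A/(\theta g_h)$, and \eqref{eq:N} gives
$k\log N\le\frac{D_1}{\alpha}\log\frac{A}{\theta g_h}$. The right side is
therefore at most $2g_hb_k\le\psi(g_h)\le V_h$.
\end{proof}

\subsubsection{Regret bounds}

The rest of the argument is deterministic. The \emph{weight} of a node $x$ of
depth $h$ is
\[
w(x)=\max\{\Delta(x),V_h\}.
\]

\begin{lemma}\label{lem}
On the events of Claims~\ref{claim:post} and~\ref{claim:cells}:
\begin{enumerate}[label=(\alph*)]
\item every expanded node $x$ of depth $h$ has $\Delta(x)\le3V_h$;
\item every generated node $x$ of depth $h$ has
$w(x)\lesssim\rho^{\alpha h}\sqrt{\log n}$;
\item every query has
$w(x_t)^2\lesssim\big(\sigma_{t-1}^2(x_t)+1/n\big)\log n$.
\end{enumerate}
\end{lemma}

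\begin{proof}
For a leaf $z$, both entries of the minimum in $I_t(z)$ are at least $f(z)$, so
$I_t(z)\ge f(y)$ for all $y\in S$ in its cell. As the cells of the leaves cover
$\X$, the selected leaf $x$, of depth $h$, satisfies
$\sup_\X f\le I_t(x)\le U_t(x)+V_h$. Hence
\begin{equation}\label{eq:opt}
\Delta(x)\le2\beta_n\sigma_t(x)+V_h .
\end{equation}
If $x$ is expanded, then $\beta_n\sigma_t(x)\le V_h$, which proves (a). By
Claim~\ref{claim:cells}, its children have $\Delta\le4V_h$, and the root has
$\Delta\le V_0$. So (b) follows from \eqref{eq:V} and C1. If $x_t$ has depth
$h<h_{\max}$, then $V_h<\beta_n\sigma_{t-1}(x_t)$, and \eqref{eq:opt} gives
$w(x_t)\le3\beta_n\sigma_{t-1}(x_t)$. If it has depth $h_{\max}$, then
$w(x_t)^2\lesssim(\log n)/n$ by (b) and C1. Together with C2, this proves (c).
\end{proof}

\begin{remark}\label{rem:dim}
The near-optimality dimension enters only through the following property of a
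pair $\tD\in[0,D_1]$, $\tC\ge1$, which may depend on $f$:
\begin{equation}\label{eq:dim}
\big|\{x\in\X_h:\Delta(x)\le3V_h\}\big|\le\tC\rho^{-h\tD}
\qquad\text{for all }h\ge0 .
\end{equation}
This is the form in which $\tD$ is used in [SJ, Appendix~C.2], where the
tolerance is the larger quantity $(2N+1)V_h$; see Appendix~\ref{app:conv}. By
\eqref{eq:N}, the pair $\tD=D_1$, $\tC=1$ is always allowed.
\end{remark}

\begin{theorem}[{[SJ, Theorem~1]}]\label{thm}
Let $\X$ be well-behaved with finite metric dimension $D_1$, let $f$ be drawn
from $GP(0,K)$ with $K\in\K$, and let the parameters satisfy C1--C3. With
probability at least $1-2e^{-u}$, the following hold for every pair $(\tD,\tC)$
satisfying \eqref{eq:dim}, with $p=2+\tD/\alpha$.
\begin{itemize}
\item The cumulative regret obeys the dimension-type bound
\begin{equation}\label{eq:R1}
\Rn\lesssim n\Big(\frac{\tC\log n}{n}\Big)^{1/p}\sqrt{\log n}
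=\tilde\Oh\big(n^{1-\frac{\alpha}{2\alpha+\tD}}\big).
\end{equation}
\item If $K(x,x)\le1$ for all $x$, it also obeys the information-type bound
\begin{equation}\label{eq:R2}
\Rn\lesssim\sqrt{n\gamma_n\log n}.
\end{equation}
\item If $V_h\lesssim V_{h+1}$ for all $h$, the simple regret obeys
\begin{equation}\label{eq:S}
\Sn\lesssim\Big(\frac{\tC\log n}{n}\Big)^{1/p}\sqrt{\log n}
=\tilde\Oh\big(n^{-\frac{\alpha}{2\alpha+\tD}}\big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We work on the events of the two claims. Clearly $\Rn\le\sum_tw(x_t)$. If
$x(n)$ has depth $h$, then $\Sn\le3V_h$, by Lemma~\ref{lem}(a) or because
$x(n)$ is the root. No query is deeper than $h+1$. So, under the condition in
the third item, \eqref{eq:V} gives $\Sn\lesssim V_{h+1}\lesssim\min_tw(x_t)$.
By \eqref{eq:mean}, it remains to estimate $W_2$ and $W_p$.

If $K(x,x)\le1$, then Lemma~\ref{lem}(c) and Proposition~\ref{prop:var}(ii)
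give $W_2\lesssim(\gamma_n+1)\log n$. This proves \eqref{eq:R2}, since
$\gamma_n\ge\gamma_1>0$ unless $K\equiv0$, in which case there is no regret.

Next, suppose that a node $x$ is queried $m(x)\ge1$ times. Then
\[
m(x)\,w(x)^2\lesssim\log n .
\]
For $m(x)=1$ this follows from Lemma~\ref{lem}(b). For $2\le m(x)\le n$ it
follows from Lemma~\ref{lem}(c) at the last query of $x$, when the posterior
variance is at most $\sigma^2/(m(x)-1)$ by Proposition~\ref{prop:var}(i). By
Lemma~\ref{lem}(a) and \eqref{eq:dim}, at most $N\tC\rho^{-h\tD}$ nodes of
depth $h$ are generated. Using Lemma~\ref{lem}(b) once more, we obtain
\[
W_p=\sum_xm(x)\,w(x)^2\,w(x)^{p-2}
\lesssim\sum_{h=0}^{h_{\max}}\tC\rho^{-h\tD}\,(\log n)
\big(\rho^{\alpha h}\sqrt{\log n}\big)^{p-2}
\lesssim\tC(\log n)^{1+p/2},
\]
because $\alpha(p-2)=\tD$ and the powers of $\rho$ cancel. This proves
\eqref{eq:R1} and \eqref{eq:S}.
\end{proof}

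\begin{remark}\label{rem:cond}
The condition $V_h\lesssim V_{h+1}$ is used in [SJ] in the form
$V_{h-1}\le NV_h$, as step~$(e)$ in the proof of their Lemma~1. It excludes no
covariance function. Indeed, $\X$ is bounded, so every $K\in\K$ satisfies A1
with $g(r)=Cr^\alpha$ for some $C$. For this $g$, and for any
$g(r)\asymp r^\alpha$, condition C3 gives $V_h\asymp\theta^h\sqrt{h+1}$.
\end{remark}

\section{Discussion}
\label{sec:disc}

\subsection{Comparison with the original proof}

The table shows what takes the place of each part of the proof in [SJ].

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.9cm}|p{6.3cm}|p{4.2cm}|}
\hline
Step & In [SJ] & Here\\ \hline
Variation in a cell & Nets in each ball of the GP metric, chaining, and a
further union bound over the balls (Proposition~1, Corollary~1) & One union
bound, and chaining along the given tree\\ \hline
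Confidence intervals & Bounds on the random numbers of rounds and leaves
(Claim~1) & A fixed set of pairs $(t,x)$\\ \hline
Suboptimality & Two chains of inequalities, one for each entry of the index
(Lemma~1) & Inequality \eqref{eq:opt}\\ \hline
Dimension-type bound & Three ranges of depths and a tuned cut-off
(Appendix~C.2) & One sum with equal terms\\ \hline
Simple regret & A further count, inverted to bound the depth reached
(Appendix~C.2) & A minimum is at most a mean\\ \hline
\end{tabular}
\end{center}

The main saving is in the last two rows. Each node contributes $\Oh(\log n)$ to
$W_2$, and the extra power $\tD/\alpha$ exactly offsets the growth in the
number of nodes. The exponent $\alpha/(2\alpha+\tD)$ thus appears as $1/p$,
with nothing to optimize. Moreover, the weights are raised only to non-negative
powers, which is why an upper bound on $g$ is enough.

\subsection{The condition for the simple regret}

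If the algorithm is supplied with a very irregular modulus $g$, it can remain
at one level for a long time while recommending a node of the previous level.
The bound \eqref{eq:S} can then fail.

\begin{example}\label{ex}
Let $\X=\{0,1\}^{\mathbb N}$, and let $l(x,y)=2^{-k}$ when the longest common
prefix of $x$ and $y$ has length $k$. Let $\X_h$ consist of the sequences which
vanish after their $h$-th digit. Writing $x^{(i)}$ for the $i$-th digit, put
\[
f(x)=\xi_0+\sum_{j\ge1}2^{-j!}\,\xi_j\,x^{(j!+1)},
\]
with independent standard normal $\xi_j$. There is a $g$ satisfying A1 and A2
such that, under C1--C3, we have $Pr(\Sn\ge n^{-1/(j+1)})>0.15$ for
$n=2^{(j+1)!}$ and all large $j$.
\end{example}

Since $2e^{-3}<0.15$, this rules out \eqref{eq:S} for $u=3$. The details are in
Appendix~\ref{app:ex}.

\section{Conclusion}

The three regret bounds for the tree based algorithm follow from two power sums
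of one sequence of weights. The sum of squares is controlled by the information
gain, and the sum of powers of order $2+\tD/\alpha$ is polylogarithmic. The
Gaussian prior is needed only for the two claims and for
Proposition~\ref{prop:var}.

\appendix

\section{Conventions of the original paper}
\label{app:conv}

\subsection{Parameters}

In [SJ], $h_{\max}=(1+1/\alpha)\frac{\log n}{2\alpha\log(1/\rho)}$, which
satisfies C1 when rounded up. The factor $\beta_n$ is specified up to a
constant, as $\Oh(\sqrt{u+\log n})$, in agreement with C2. The numbers $V_h$
come from their Corollary~1, which gives
\[
V_h=4g_h\Big(\sqrt{2u+C_4+2h\log N+2(D_1/\alpha)\log(1/g_h)}+C_3\Big).
\]
Here $C_3>0$ and $C_4=C_2+\Oh(\log(h+2))$, with $C_4\ge C_2$. The constant
$C_2$ is defined through an unspecified upper bound on a covering constant, and
may be enlarged. The lower bound in C3 holds once
$C_2\ge1+(D_1/\alpha)\log(AL/\theta)$. The upper bound holds because
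$h\log(1/\theta)\le\log(L/g_h)$.

Their Claim~2 restates this formula with $h\log N+2D_1\log(1/g_h)$ as the last
two terms under the root. For large $C_2$, that version also satisfies C3 if
$\alpha\ge1/2$ or if $g(r)\asymp r^\alpha$. For the latter case, note that the
$N^h$ cells of depth $h$ cover $\X$. Equality therefore holds in \eqref{eq:N},
and $h\log N=(D_1/\alpha)\log(1/g_h)+\Oh(1)$.

\subsection{Near-optimality dimension}

In [SJ], $\tD$ is the least exponent such that the $r$-separated subsets of
$\{x:\Delta(x)\le\zeta(r)\}$ have size $\Oh(r^{-\tD})$ for small $r$. Their
proof applies this with the tolerance $(2N+1)V_h$, at the scale of the
separation of $\X_h$. As $3\le2N+1$, this gives \eqref{eq:dim}, finitely many
small depths being absorbed in $\tC$.

Their Remark~8 prints the tolerance differently, as $\zeta(r)=V_{h_r}$ with
$h_r=\min\{h:v_1\rho^h\ge r\}$. Read literally, this equals $V_0$ for small
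$r$, and \eqref{eq:dim} follows again because $V_h\to0$. If the minimum is read
as a maximum, \eqref{eq:dim} still follows when $g(r)\asymp r^\alpha$ and $\X$
is a doubling space, such as a subset of a Euclidean space. In that case
$3V_h\le V_{h-k}$ for a fixed $k$ and all large $h$, and a ball of radius
$v_1\rho^{h-k}$ contains a bounded number of points of $\X_h$.

\section{Details of Example~\ref{ex}}
\label{app:ex}

The space is well-behaved with $N=2$, $\rho=1/2$, $v_1=v_2=1$ (for closed
balls) and $D_1=1$. Let $g(2^{-h})=2^{1-J}$, where $J$ is the least factorial
with $J\ge h$, and interpolate linearly. If $x$ and $y$ share their first $h$
digits, only the terms with $j!\ge h$ contribute to $f(x)-f(y)$, so A1 holds.
Since $g(r)\le2r$, A2 holds with $\alpha=1$.

Take $n=2^{(j+1)!}$. Then $g_{j!+1}=2/n$, so
$V_{j!+1}\lesssim\sqrt{\log n}/n$. On the other hand, conditioning additionally
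on $\xi_1,\xi_2,\dots$ shows that $\sigma_t^2(x)\ge(1+n/\sigma^2)^{-1}$ for all
$x$ and all $t\le n$. For large $j$, therefore, no node of depth $j!+1$ is
expanded. Hence $x(n)$ has depth at most $j!$, and its digit in position $j!+1$
is zero. Changing that digit to one gives
\[
\Sn\ge2^{-j!}\xi_j=n^{-1/(j+1)}\xi_j ,
\]
and $Pr(\xi_j\ge1)>0.15$.

\end{document}
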